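\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\d{\mathrm d}
\def\s{\sigma}
\def\e{\varepsilon}
\def\la{\lambda}
\def\lan{\langle}
\def\ran{\rangle}
\def\EE{\mathcal E}
\def\FF{\mathcal F}
\def\GG{\mathcal G}
\def\HH{\mathcal H}
\def\RR{\mathcal R}
\def\bx{{\boldsymbol\xi}}
\def\bX{{\boldsymbol\Xi}}
\def\one{\mathbf 1}
\def\er{{\mathsf{ER}}}
\def\den{{\mathsf{dense}}}
\def\le{\leqslant}
\def\ge{\geqslant}

\begin{document}
\title[Lower bounds in the quenched law of large numbers]{Lower bounds and balanced masks in the quenched law of large numbers for sparse one-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

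\begin{abstract}
A one-layer network with $N$ neurons, $d$ inputs and frozen sparse connectivity is trained by stochastic gradient descent and compared with the mean-field limit for Erd\H os--R\'enyi pruning of density $p\in[1/d,1/2]$. We consider tanh-like activations, a fixed time horizon, and bounded, suitably normalized data and initial weights. The worst-case output error of independent random masks is shown to have mean of order $1\wedge(pN)^{-1/2}$. For $N\le d$, the best possible masks have error of order $1\wedge(N^{-1/2}+(pN)^{-1})$. For $N>d$ a third term appears, and the optimal order is found outside the window $N^{-1/2}\ll p\ll d^{-1/2}$. At small densities, we also find the optimal order of the distance to the dense mean-field limit.
\end{abstract}

\maketitle

\section{Introduction}
Sparse layers are used in artificial neural networks in the hope that a small share of the connections can do the work of all of them~\cite{mocanu}. If the connectivity is fixed in advance, for instance in hardware~\cite{dey}, then one graph has to serve every learning problem. Hirsch, Neumann and Schmidt~\cite{hns}, extending~\cite{ss}, proved a quenched law of large numbers (LLN) that fits this situation. Each of the $N$ neurons sees a subset of the $d$ inputs, called its mask. If the frequency of each mask converges, then stochastic gradient descent (SGD) converges to a deterministic evolution for all data with enough moments. There, $d$ is fixed and no rate is given. For Erd\H os--R\'enyi pruning with density $p=1/2$, matching the frequencies in total variation takes at least of the order of $2^d$ neurons. For fully connected networks, in contrast, the required width does not depend on $d$~\cite{mmm}.

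In the present paper, we ask how far the quenched LLN can be improved in this direction. We fix the time horizon, take a tanh-like activation and bounded, normalized data and initial weights, and measure the error of the network output in the worst case over learning problems and test inputs. Suitable masks make this error vanish if and only if $pN\to\infty$. Hence, the frequencies need not be matched, but at bounded mean fan-in $pd$ the width has to outgrow $d$. Independent masks have error of order $(pN)^{-1/2}$ for $pN\ge1$, and this is in general not optimal. We construct balanced masks with a smaller error, and prove a lower bound for \emph{all} masks that matches it unless $N^{-1/2}\ll p\ll d^{-1/2}$. This window is empty for $N\le d$; inside it, the optimal order remains open. Finally, for small $p$ and $\e$, following the \emph{dense} limit to accuracy $\e$ requires of the order of $(N+d)/\e$ connections, and for $N\ge\e^{-2}$ this many suffice at the corresponding density. A budget proportional to $N+d$ is precisely the one chosen in~\cite{mocanu}.

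Sparse and dense networks have been compared through their kernels at initialization~\cite{golubeva,yang}, graphon limits of masks are studied in~\cite{pham}, and expanders were proposed as masks in~\cite{prabhu}. For Markov processes on random graphs, mean-field errors of the order of the inverse degree or of its square root occur, depending on the initial condition~\cite{dionigi}. We are not aware of earlier rates for the LLN of~\cite{hns} that are uniform over the data, or of lower bounds for it that cover all masks.

Section~\ref{sec:main} contains the model and the main results, which are illustrated in Section~\ref{sec:ex}. Section~\ref{sec:outline} reduces them to three steps: a coupling (Section~\ref{sec:coup}), discrepancy estimates (Section~\ref{sec:disc}) and the lower bounds (Section~\ref{sec:low}).

\section{Definitions and main results}\label{sec:main}
Let $N\ge1$, $d\ge2$ and $1/d\le p\le1/2$, and put $K=pd$. A \emph{mask} is a set $\xi\subseteq\{1,\dots,d\}$, identified with its indicator vector. For $\la\in[0,1]^d$ and $w,x\in\R^d$, write
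$$\lan w,x\ran_\la=\sum_{j\le d}\la_jw_jx_j,\qquad s(\la)=\frac1K\sum_{j\le d}\la_j,\qquad Q=[-K^{-1/2},K^{-1/2}]^d.$$
We fix $\alpha,T>0$ and an activation $\s\in C^4(\R)$ that is bounded together with its first four derivatives. The constants $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha$, $T$ and $\s$.

Given masks $\bx=(\xi^1,\dots,\xi^N)$, the network has $|\bx|=\sum_i|\xi^i|$ connections. Its output after $k$ steps of SGD is $g^N_k(x)=N^{-1}\sum_{i\le N}c^i_k\s(\lan w^i_k,x\ran_{\xi^i})$, where
\begin{equation}\label{eq:sgd}
\begin{aligned}
c^i_{k+1}&=c^i_k+\frac\alpha N\big(Y_k-g^N_k(X_k)\big)\,\s(\lan w^i_k,X_k\ran_{\xi^i}),\\
w^i_{k+1}&=w^i_k+\frac\alpha N\big(Y_k-g^N_k(X_k)\big)\,c^i_k\,\s'(\lan w^i_k,X_k\ran_{\xi^i})\,X_k.
\end{aligned}
\end{equation}
This is the model of~\cite{hns}, since the coordinates of $w^i_k$ outside $\xi^i$ have no effect. The $(X_k,Y_k)$, $c^i_0$ and $w^i_0$ are mutually independent copies of $(X,Y)$, $c_0$ and $w_0$. A \emph{problem} is a choice of these three laws that satisfies the first of the following conditions. The second one is needed only for lower bounds.
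\begin{itemize}
\item[{\bf(B)}] $X\in Q$, $w_0\in Q$, $|Y|\le1$ and $|c_0|\le1$ almost surely (boundedness condition).
\item[{\bf(S)}] $\s(0)=0$, and $\s'(y)>0$, $0<-\s''(y)\le Cy^{-2}$ for $y>0$ (shape condition).
\end{itemize}
Under {\bf(B)}, a neuron with fan-in $K$ sees inputs and initial weights of Euclidean norm at most $1$. Their coordinates may be dependent. Condition {\bf(S)} holds for $\tanh$, $\arctan$ and the centered logistic function.

Let $\pi$ be either the Erd\H os--R\'enyi law $\pi_\er(\{\xi\})=p^{|\xi|}(1-p)^{d-|\xi|}$ or the point mass $\pi_\den$ at $p\one=(p,\dots,p)$. The limit is given by trajectories $(c_t,w_t)=(c_t(\la),w_t(\la))$, $\la\in[0,1]^d$, that start from $(c_0,w_0)$ and solve
\begin{equation}\label{eq:limit}
\begin{gathered}
\dot c_t=\E_{X,Y}[r_t\,\s(\lan w_t,X\ran_\la)],\qquad \dot w_t=\E_{X,Y}[r_t\,c_t\,\s'(\lan w_t,X\ran_\la)X],\\
r_t=\alpha(Y-\bar g_t(X)),\qquad \bar g_t(x)=\pi(F_{t,x}),\qquad F_{t,x}(\la)=\E_{c_0,w_0}[c_t\,\s(\lan w_t,x\ran_\la)].
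\end{gathered}
\end{equation}
Here, $\pi(F)=\int F\,\d\pi$. By Gr\"onwall's lemma, the output weights, outputs and residuals in \eqref{eq:sgd} and \eqref{eq:limit} are bounded by $C$ for $k\le NT$ and $t\le T$. Picard iteration then shows that \eqref{eq:limit} has a unique solution. For $\pi_\er$, these are the characteristics of the limit in~\cite{hns}. For $\pi_\den$, the pairs $(c_t,\sqrt p\,w_t)$ are the characteristics of the fully connected limit in~\cite{ss} with input $\sqrt pX\in[-d^{-1/2},d^{-1/2}]^d$.

We study the \emph{quenched error}
$$\EE_\pi(\bx)=\sup_{\text{problems}}\ \sup_{t\le T,\,x\in Q}\E\big|g^N_{\lfloor Nt\rfloor}(x)-\bar g_t(x)\big|,$$
where the masks are frozen and the expectation is over the samples and the initial weights. We abbreviate it by $\EE_\er$ or $\EE_\den$. Note that $\EE_\pi\lesssim1$. Throughout, $\bX=(\Xi^1,\dots,\Xi^N)$ denotes independent masks with law $\pi_\er$.

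\begin{theorem}[Independent masks]\label{thm:iid}
It holds that $\E[\EE_\er(\bX)]\lesssim1\wedge(pN)^{-1/2}$. Under {\bf(S)},
$$\E[\EE_\er(\bX)]\asymp1\wedge\frac1{\sqrt{pN}}.$$
\end{theorem}

In the next two results, $\gamma>0$ is a sufficiently small constant depending only on $\alpha,T,\s$. The lower bounds put no restriction on the number or the arrangement of the connections.

\begin{theorem}[Best masks]\label{thm:best}
Put
$$\rho=1\wedge\Big(\frac1{\sqrt N}+\frac1{pN}+\frac1{p\sqrt{Nd}}\Big).$$
There are masks $\bx$ with $|\bx|\lesssim pNd$ and $\EE_\er(\bx)\lesssim\rho$. Conversely, assume {\bf(S)} and that $p^2N\le\gamma$ or $p^2d\ge\gamma$. Then, $\EE_\er(\bx)\gtrsim\rho$ for every $\bx$. In particular, under {\bf(S)}, for $N\le d$ and all $p\in[1/d,1/2]$,
$$\min_\bx\EE_\er(\bx)\asymp1\wedge\Big(\frac1{\sqrt N}+\frac1{pN}\Big).$$
\end{theorem}

\begin{theorem}[Following the dense limit]\label{thm:dense}
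Put
$$\rho_\den=1\wedge\Big(\frac1{\sqrt N}+\frac{N+d}{pNd}\Big).$$
There are masks $\bx$ with $|\bx|\lesssim pNd$ and $\EE_\den(\bx)\lesssim\rho_\den$. Conversely, assume {\bf(S)} and $p\le\gamma$. Then, $\EE_\den(\bx)\gtrsim\rho_\den$ for every $\bx$, and $\EE_\den(\bx)\le\e\le\gamma$ implies that $N\gtrsim\e^{-2}$ and $|\bx|\gtrsim(N+d)/\e$.
\end{theorem}

\section{Examples}\label{sec:ex}
In this section, we assume {\bf(S)}.

\emph{The threshold.} Along any sequence of triples $(N,d,p)$, masks with $\EE_\er\to0$ exist if and only if $pN\to\infty$. Sufficiency follows from Theorem~\ref{thm:iid}. Conversely, $\EE_\er\to0$ forces $N\to\infty$ by Proposition~\ref{prop:low}(a) below. If $pN$ were bounded along a subsequence, then $p^2N\to0$ and Theorem~\ref{thm:best} would give $\EE_\er\gtrsim1$. This obstruction is a quenched effect. For a problem and a test input that are fixed before $\bX$ is drawn, Proposition~\ref{prop:coup} gives a mean error $\lesssim N^{-1/2}$ for all $d$ and $p$.

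\emph{Square layers.} If $N=d$ and $K\le\sqrt d$, then independent masks have error of order $K^{-1/2}$, and the best masks have error of order $K^{-1}$. In this range, random pruning needs the square of the optimal fan-in for a given accuracy.

\emph{Expanders.} Suppose that the mask matrix $(\xi^i_j)$ has row sums $K$, column sums $pN$ and second singular value $\lesssim\sqrt K+\sqrt{pN}$, as for a bipartite Ramanujan graph. In the notation of Lemma~\ref{lem:taylor}, $\sum_iL_a(\xi^i)=0$ and $N^{-1}\sum_iL_a(\xi^i)^2\lesssim(K+pN)d/(NK^2)$. That lemma and Proposition~\ref{prop:coup} give $\EE_\den\lesssim\rho_\den$, so such masks are optimal for $p\le\gamma$.

\emph{Very wide layers.} Some restriction in the lower bound of Theorem~\ref{thm:best} is necessary. For $N\ge4^d$, use each $\xi$ exactly $\lfloor N\pi_\er(\{\xi\})\rfloor$ times and fill up with empty masks. Then, \eqref{eq:red} below gives $\EE_\er\lesssim N^{-1/2}$, whereas $\rho\ge\sqrt{d/N}$ for $p=1/d$.

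\section{Outline of proof}\label{sec:outline}
Let $\FF$ be the class of the functions $F_{t,x}$ from \eqref{eq:limit}, for all problems, both choices of $\pi$, $t\le T$ and $x\in Q$. For $F\in\FF$, write $\bx(F)=N^{-1}\sum_iF(\xi^i)$. We put
$$\Delta_\pi(\bx)=\sup_{F\in\FF}|\bx(F)-\pi(F)|,\qquad\Lambda(\bx)=\frac1N\sum_{i\le N}e^{C_0(1+s(\xi^i))},$$
where $C_0\ge1$ is a constant fixed in Section~\ref{sec:coup}. We call $\Delta_\pi$ the \emph{discrepancy}.

\begin{proposition}[Coupling]\label{prop:coup}
For all $\bx$ and $\pi$, every problem, $t\le T$ and $x\in Q$,
$$\E\big|g^N_{\lfloor Nt\rfloor}(x)-\bx(F_{t,x})\big|\le e^{C\Lambda(\bx)}(N^{-1/2}+\delta),$$
where $\delta=N^{-1}\sum_{k\le NT}\E_X|\bx(F_{k/N,X})-\pi(F_{k/N,X})|$. In particular,
\begin{equation}\label{eq:red}
\EE_\pi(\bx)\lesssim e^{C\Lambda(\bx)}\big(N^{-1/2}+\Delta_\pi(\bx)\big).
\end{equation}
\end{proposition}

\begin{proposition}[Discrepancy]\label{prop:disc}\leavevmode
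\begin{itemize}
\item[(a)] $\E[\Delta_\er(\bX)]\lesssim(pN)^{-1/2}+(pN)^{-1}$.
\item[(b)] Some $\bx$ satisfies $\Lambda(\bx)\lesssim1$ and $\Delta_\er(\bx)\lesssim(pN)^{-1}+(p\sqrt{Nd})^{-1}$.
\item[(c)] $|\pi_\er(F)-\pi_\den(F)|\lesssim1/K$ for all $F\in\FF$.
\end{itemize}
\end{proposition}

\begin{proposition}[Lower bounds]\label{prop:low}
Under {\bf(S)}, the following holds for all $\bx$ and $\pi$.
\begin{itemize}
\item[(a)] $\EE_\pi(\bx)\gtrsim N^{-1/2}$. If $\EE_\pi(\bx)\le\gamma$, then $|\bx|\gtrsim pNd$.
\item[(b)] If $p^2N\le\gamma$, then $\EE_\pi(\bx)\gtrsim1\wedge\big((pN)^{-1}+(p\sqrt{Nd})^{-1}\big)$.
\item[(c)] If $p\le\gamma$, then $\EE_\den(\bx)\gtrsim1/K$.
\item[(d)] $\E[\EE_\er(\bX)]\gtrsim1\wedge(pN)^{-1/2}$.
\end{itemize}
\end{proposition}

A random mask with independent entries of mean at most $2p$ satisfies $\E e^{ys}\le\exp(2K(e^{y/K}-1))\le\exp(2e^y)$ for $y\ge0$. Hence, by Chebyshev's inequality,
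\begin{equation}\label{eq:Lambda}
\P(\Lambda(\bX)>C)\lesssim1/N.
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:iid}--\ref{thm:dense}]
Theorem~\ref{thm:iid} follows from \eqref{eq:red}, \eqref{eq:Lambda} and Propositions~\ref{prop:disc}(a) and~\ref{prop:low}(d). The masks of Proposition~\ref{prop:disc}(b) have $|\bx|\le NK\Lambda(\bx)\lesssim pNd$ and give the upper bound in Theorem~\ref{thm:best}. By Proposition~\ref{prop:disc}(c), they also give the one in Theorem~\ref{thm:dense}, because
$$\frac1{p\sqrt{Nd}}\le\frac1{pN}+\frac1K=\frac{N+d}{pNd}.$$
For the lower bounds, note that $(pN)^{-1}\lesssim N^{-1/2}$ if $p^2N>\gamma$, and that $(p\sqrt{Nd})^{-1}\lesssim N^{-1/2}$ if $p^2d\ge\gamma$. Thus, Proposition~\ref{prop:low}(a)--(c) covers all cases. If $N\le d$, then $p^2N\le\gamma$ or $p^2d\ge\gamma$ always holds, and the third term of $\rho$ is at most the second. The last claim of Theorem~\ref{thm:dense} follows from $\rho_\den\lesssim\e$ and Proposition~\ref{prop:low}(a).
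\end{proof}

\section{Coupling}\label{sec:coup}
We adapt the usual propagation-of-chaos coupling, see~\cite{mmm}, and keep track of the fan-ins.

\begin{proof}[Proof of Proposition~\ref{prop:coup}]
Put $\theta^i_k=(c^i_k,w^i_k)$ and $S_i=1+s(\xi^i)$. Let $\bar\theta^i_t$ be the trajectory in \eqref{eq:limit} with $\la=\xi^i$ that starts from $\theta^i_0$. We use the seminorm $\|(c,w)\|_i=|c|+\lan w,w\ran_{\xi^i}^{1/2}$. For $x\in Q$, we have $\lan x,x\ran_{\xi^i}\le S_i$. Therefore, on $\{|c|\le C\}$, the field
$$B_i(\theta,x)=\big(\s(\lan w,x\ran_{\xi^i}),\,c\,\s'(\lan w,x\ran_{\xi^i})x\big)$$
is bounded by $CS_i^{1/2}$ and $CS_i$-Lipschitz, and $c\,\s(\lan w,x\ran_{\xi^i})$ is $CS_i^{1/2}$-Lipschitz. The same estimates for general $\la$ give $|\partial_tF_{t,x}(\la)|\lesssim1+s(\la)$. Since $\pi(s)=1$, the residual $r_t$ is $C$-Lipschitz in $t$.

Compare both $\theta^i_k-\theta^i_0$ and $\bar\theta^i_{k/N}-\theta^i_0$ with
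$$\frac\alpha N\sum_{l<k}\big(Y_l-\bar g_{l/N}(X_l)\big)B_i(\bar\theta^i_{l/N},X_l).$$
Given $\theta^i_0$, the summands are independent, so this sum deviates from its conditional mean by at most $C(S_i/N)^{1/2}$ in $L^2$. The conditional mean is a Riemann sum for $\bar\theta^i_{k/N}-\theta^i_0$ with error $\lesssim S_i^{3/2}/N$. Hence, $e^i_k=\E\|\theta^i_k-\bar\theta^i_{k/N}\|_i$ satisfies
$$e^i_k\lesssim\frac{S_i}N\sum_{l<k}e^i_l+S_i^{3/2}H_k,\qquad H_k=\frac1{\sqrt N}+\frac1N\sum_{l<k}\E|g^N_l(X_l)-\bar g_{l/N}(X_l)|.$$
Gr\"onwall's lemma yields $e^i_k\lesssim e^{CS_i}H_k$. The outputs of the neurons $\bar\theta^i_{k/N}$ at $x$ are bounded and independent, with means $F_{k/N,x}(\xi^i)$. Thus, if $C_0$ is large enough, then for $k=\lfloor Nt\rfloor$,
$$\E|g^N_k(x)-\bx(F_{t,x})|\le\Lambda(\bx)H_k.$$
As $X_l$ is independent of $g^N_l$, this implies $H_k\le N^{-1/2}+\delta+\Lambda(\bx)N^{-1}\sum_{l<k}H_l$. A second application of Gr\"onwall's lemma concludes the proof.
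\end{proof}

\section{Discrepancy}\label{sec:disc}
We expand the trained neuron around the constant vector $p\one$. For $a\in\R^d$ and a differentiable function $f$ of $\la$, put
$$L_a(\la)=\frac1K\sum_{j\le d}(\la_j-p)a_j,\qquad f^0=f(p\one),\qquad a_f=K\nabla f(p\one),\qquad f^\sharp=f-f^0-L_{a_f}.$$
For a fixed initial value, we regard $c_t$, $u_t(x)=\lan w_t,x\ran_\la$ and $\kappa(x',x)=\lan x',x\ran_\la$ as functions of $\la$. They are continuously differentiable and satisfy
\begin{equation}\label{eq:cu}
\begin{aligned}
c_t&=c_0+\int_0^t\E_{X,Y}\big[r_v\,\s(u_v(X))\big]\d v,\\
u_t(x)&=\kappa(w_0,x)+\int_0^t\E_{X,Y}\big[r_v\,c_v\s'(u_v(X))\,\kappa(X,x)\big]\d v,
\end{aligned}
\end{equation}
where $r_v$ is bounded and does not depend on $\la$. For arguments in $Q$, we have $|\kappa^0|\le1$, $\|a_\kappa\|_\infty\le1$ and $\kappa^\sharp=0$.

\begin{lemma}[Expansion in the mask]\label{lem:taylor}
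If $f$ is $c_t$, $u_t(x)$ or an element of $\FF$, then $|f^0|+\|a_f\|_\infty\lesssim1$. Moreover, for every finite measure $\nu$ on $\{0,1\}^d$ and every $F\in\FF$,
$$\nu(|F^\sharp|)\lesssim\sup_{\|a\|_\infty\le1}\nu(L_a^2).$$
\end{lemma}
\begin{proof}
For the first claim, evaluate \eqref{eq:cu} and its gradient at $p\one$. The vectors $a_{c_t}$ and $a_{u_t(x)}$ solve a linear system with bounded scalar coefficients, whose inhomogeneity is bounded in $\|\cdot\|_\infty$. Thus, Gr\"onwall's lemma applies. The chain rule extends the bound to $\FF$.

Denote the supremum by $\beta^2$. Let $P_t$ and $P_t'$ be the suprema of $\|f-f^0\|_{L^2(\nu)}$ and $\nu(|f^\sharp|)$ over $f\in\{c_t\}\cup\{u_t(x):x\in Q\}$. With the bounded function $h=c_v\s'(u_v(X))$, write $h\kappa-h^0\kappa^0=(h-h^0)\kappa^0+hL_{a_\kappa}$. Then, \eqref{eq:cu} gives $P_t\lesssim\beta+\int_0^tP_v\,\d v$, so that $P_t\lesssim\beta$. Next, for any $f,h$ and $\varphi\in\{\s,\s'\}$,
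$$(fh)^\sharp=f^0h^\sharp+h^0f^\sharp+(f-f^0)(h-h^0),\qquad|\varphi(f)^\sharp-\varphi'(f^0)f^\sharp|\lesssim(f-f^0)^2.$$
By the Cauchy--Schwarz inequality, $P_t'\lesssim\beta^2+\int_0^tP_v'\,\d v$, so that $P_t'\lesssim\beta^2$. Finally, apply the same two rules to $c_t\s(u_t(x))$ and average over the initial value.
\end{proof}

Since $\pi_\er(L_a)=0$ and $\pi_\er(L_a^2)\le\|a\|_\infty^2/K$, we obtain $\pi_\er(|F^\sharp|)\lesssim1/K$, and with it Proposition~\ref{prop:disc}(c). Writing $D_j=\sum_i\xi^i_j$ for the degree of input $j$, we also get
\begin{equation}\label{eq:split}
N\Delta_\er(\bx)\lesssim\frac1K\sum_{j\le d}|D_j-pN|+\sup_{F\in\FF}\Big|\sum_{i\le N}\big(F^\sharp(\xi^i)-\pi_\er(F^\sharp)\big)\Big|.
\end{equation}
Although $\FF$ is indexed by all data distributions, the second term obeys the bound that one expects for $2^d$ functions of size $1/K$.

\begin{lemma}[Uniform bound for the remainder]\label{lem:rad}
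For $n\le N$,
$$\E\sup_{F\in\FF}\Big|\sum_{i\le n}\big(F^\sharp(\Xi^i)-\pi_\er(F^\sharp)\big)\Big|\lesssim\frac{\sqrt{nd}+d}K.$$
\end{lemma}
\begin{proof}
We propagate a Rademacher complexity along \eqref{eq:cu}, much as it is propagated through the layers of a network in~\cite{bartlett}. Condition on the masks. Put $I_2=\{i\le n:s(\Xi^i)\le2\}$ and $I_\ell=\{i\le n:\ell-1<s(\Xi^i)\le\ell\}$ for $\ell\ge3$. With independent uniform signs $\tau_i$ and $q=2(d+1)$, define
$$\RR_\ell(\HH)=\Big(\E_\tau\sup_{h\in\HH}\Big|\sum_{i\in I_\ell}\tau_ih(\Xi^i)\Big|^q\Big)^{1/q}.$$
This functional is subadditive and satisfies Minkowski's integral inequality. For a union of $m$ classes, it is at most $m^{1/q}$ times the largest individual value. By the contraction principle~\cite[Theorem 4.12]{lt}, it at most doubles if each $h(\Xi^i)$ is replaced by $\varphi_i(h(\Xi^i))$, where $\varphi_i$ is $1$-Lipschitz and $\varphi_i(0)=0$.

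\emph{Step 1: contraction with a parameter.} For $z\in[-1,1]^{d+1}$, let $\varphi_i(z,0)=0$, and let $\partial_y\varphi_i(z,y)$ be bounded by $C$ and $C$-Lipschitz in $z$ with respect to $\|\cdot\|_\infty$. We claim that the class of the vectors $(\varphi_i(z,h(\Xi^i)))_i$, over all $z$ and $h\in\HH$, has complexity $\lesssim\RR_\ell(\HH)$.

Indeed, let $z_m$ be the center of the dyadic cube of side $2^{1-m}$ that contains $z$, so that $z_0=0$. The pair $(z_m,z_{m-1})$ takes $2^{m(d+1)}$ values, and $\varphi_i(z_m,\cdot)-\varphi_i(z_{m-1},\cdot)$ is $C2^{-m}$-Lipschitz. Telescoping gives the bound $C\sum_{m\ge0}2^{m/2}2^{-m}\RR_\ell(\HH)$.

\emph{Step 2: compositions and products.} Put $\tilde L_a=L_a1\{s\le2\}$, so that $|\tilde L_a|\le3\|a\|_\infty$. Let $f^1=\tilde L_{a_f}$ and $f^\flat=f-f^0-f^1$. With $a,a'$ ranging over $[-1,1]^d$, set
$$\beta_\ell=\RR_\ell(\{\tilde L_a\tilde L_{a'}\})+\RR_\ell(\{L_a-\tilde L_a\}).$$
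Let $\GG,\HH$ be classes whose elements satisfy $|f^0|+\|a_f\|_\infty\lesssim1$. For $\varphi\in\{\s,\s'\}$,
$$\varphi(f)^\flat=\big[\varphi(f^0+f^1+f^\flat)-\varphi(f^0+f^1)\big]+(f^1)^2\int_0^1(1-v)\varphi''(f^0+vf^1)\,\d v.$$
Apply Step 1 with $z=(f^0,a_f)/C$, taking $y=f^\flat$ in the first term and $y=(f^1)^2$ in the second. This gives
\begin{equation}\label{eq:comp}
\RR_\ell(\varphi(\GG)^\flat)\lesssim\RR_\ell(\GG^\flat)+\beta_\ell.
\end{equation}
Next, suppose that $|f^\flat|\lesssim1$ and $|h^\flat|\lesssim M$ at the masks in $I_\ell$, for all $f\in\GG$, $h\in\HH$ and some $M\ge1$. We have
$$(fh)^\flat=f^1h^1+(f^0+f^1)h^\flat+(h^0+h^1)f^\flat+\tfrac M4\big[(f^\flat+h^\flat/M)^2-(f^\flat-h^\flat/M)^2\big].$$
Use Step 1 for the two middle terms and the contraction principle for the squares. Then,
\begin{equation}\label{eq:prod}
\RR_\ell((\GG\HH)^\flat)\lesssim M\RR_\ell(\GG^\flat)+\RR_\ell(\HH^\flat)+\beta_\ell.
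\end{equation}

\emph{Step 3: the flow.} Let $R(t)$ be the complexity of the class of all $c_t^\flat$ and $u_t(x)^\flat$, over all problems, both $\pi$, all initial values and all $x\in Q$. It is finite and continuous in $t$. Apply the linear map $f\mapsto f^\flat$ to \eqref{eq:cu}. The functions $c_v$, $\s(u_v)$, $\s'(u_v)$ and $c_v\s'(u_v)$ are bounded, and hence so are their $\flat$-parts. Further, $\kappa^\flat=L_{a_\kappa}-\tilde L_{a_\kappa}$ is bounded by $\ell+1$ on $I_\ell$. By \eqref{eq:comp} and \eqref{eq:prod},
$$R(t)\lesssim\ell\beta_\ell+\ell\int_0^tR(v)\,\d v,$$
so that $R(t)\lesssim e^{C\ell}\beta_\ell$. Using \eqref{eq:comp} and \eqref{eq:prod} once more, together with $F^\sharp=F^\flat-(L_{a_F}-\tilde L_{a_F})$, we find $\RR_\ell(\FF^\sharp)\lesssim e^{C\ell}\beta_\ell$. By symmetrization, it remains to bound $\sum_{\ell\ge2}e^{C\ell}\E\beta_\ell$.

\emph{Step 4: the base classes.} The suprema in $\beta_\ell$ are attained at $a,a'\in\{\pm1\}^d$, and $4^{d/q}\le2$. For $\ell=2$, only the first class contributes. Bernstein's inequality gives $\P(|\tilde L_a(\Xi^1)|>y)\le2e^{-Ky^2/4}$. Hence, the independent centered variables $\tau_i\tilde L_a(\Xi^i)\tilde L_{a'}(\Xi^i)$ have subexponential norm $\lesssim1/K$. By Bernstein's inequality for such variables, their sum has $L^q$-norm $\lesssim(\sqrt{nq}+q)/K$. Jensen's inequality and a union bound now yield $\E\beta_2\lesssim(\sqrt{nd}+d)/K$.

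For $\ell\ge3$, only the second class contributes, and Khintchine's inequality gives $\beta_\ell\lesssim\ell\sqrt{d|I_\ell|}$. By Chernoff's bound, $\E|I_\ell|\le ne^{-K\chi(\ell-1)}$ with $\chi(y)=y\log y-y+1$. As $K\ge1$,
$$\sum_{\ell\ge3}e^{C\ell}\E\beta_\ell\lesssim\sqrt{nd}\,e^{-K\chi(2)/4}\sum_{\ell\ge3}\ell\,e^{C\ell-\chi(\ell-1)/4}\lesssim\frac{\sqrt{nd}}K,$$
as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:disc}]
Part (c) was shown above. Part (a) follows from \eqref{eq:split} and Lemma~\ref{lem:rad}, since $\E|D_j-pN|\le\sqrt{pN}$ and $K\ge1$.

For (b), we reserve $n=N\wedge\lceil\sqrt{Nd}\rceil$ neurons to balance the degrees. Put $\omega=(\sqrt{Nd}+d)/K$, and note that $n\le2\sqrt{Nd}$ and $N/n\le1+\sqrt{N/d}$. Draw the first $N-n$ masks independently from $\pi_\er$. Let $\zeta_j$ be the centered degree of input $j$ in this block, let $\hat\zeta_j$ be its projection onto $[-pn,pn]$, and put $m_j=\lfloor pn-\hat\zeta_j\rfloor\in[0,2pn]$. Independently for each $j$, connect input $j$ to a uniformly chosen set of $m_j$ reserved neurons. Then,
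$$|D_j-pN|\le1+(|\zeta_j|-pn)_+\le1+\zeta_j^2/(4pn).$$
As $\E\zeta_j^2\le p(N-n)$, the first term in \eqref{eq:split} has mean $\lesssim\omega$. By Lemma~\ref{lem:rad}, so has the contribution of the first block to the second term.

By Lemma~\ref{lem:taylor}, the reserved neurons contribute at most a constant times $n/K+\sup_a\sum_{i>N-n}L_a(\xi^i)^2$, where $\|a\|_\infty\le1$. Let $B_j\in\R^n$ be the $j$th column of the reserved block minus $(m_j/n)\one$. Then,
\begin{equation}\label{eq:res}
\sup_a\sum_{i>N-n}L_a(\xi^i)^2\le\frac{2d}{K^2n}\sum_j(m_j-pn)^2+\frac2{K^2}\Big(\sup_{\|v\|_2\le1}\sum_j|v^\top B_j|\Big)^2.
\end{equation}
Since $|m_j-pn|\le|\zeta_j|+(1\wedge pn)$, we have $\E(m_j-pn)^2\le2pN$. Thus, the first term in \eqref{eq:res} has mean at most $4dN/(Kn)\lesssim\omega$.

Given the $m_j$, the $B_j$ are independent and centered, with covariance matrices of norm at most $m_j/n\le2p$. Hence, $\sum_j\E|v^\top B_j|\le\sqrt{2dK}$. By symmetrization and contraction, the supremum over $v$ of the centered sum has $L^2$-norm at most $4(\sum_j\E\|B_j\|_2^2)^{1/2}\le4\sqrt{2nK}$. Thus, the second term in \eqref{eq:res} has mean $\lesssim(d+n)/K\lesssim\omega$.

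Altogether, $\E\Delta_\er(\bx)\lesssim\omega/N=(p\sqrt{Nd})^{-1}+(pN)^{-1}$. Given the $m_j$, each reserved mask has independent entries of mean at most $2p$, so that $\E\Lambda(\bx)\lesssim1$. By Markov's inequality, some realization satisfies both bounds.
\end{proof}

\section{Lower bounds}\label{sec:low}
Assume {\bf(S)}, and fix $\bx$ and $\pi$. Consider the deterministic problem
$$X=x_*=K^{-1/2}\one,\qquad Y=1,\qquad w_0=0,\qquad c_0=c_*=1\wedge(4\|\s\|_\infty)^{-1}$$
at time $t_*=T\wedge(c_*/(\alpha\|\s\|_\infty))$. The network and its limit both vanish at time $0$, so any error is created by training.

By induction on $k\le Nt_*$, the output weights stay in $[c_*,2c_*]$, we have $g^N_k(x_*)\in[0,1/2]$, and $w^i_k$ is a nondecreasing multiple of $x_*$. The same holds in \eqref{eq:limit}. Let $(c_i,b_ix_*)$ and $(c(\la),b(\la)x_*)$ be the parameters at time $t_*$. At the test input $K^{-1/2}a$ with $a\in[0,1]^d$, the outputs are
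$$G(a)=\frac1N\sum_{i\le N}c_i\,\s\Big(\frac{b_i\,a^\top\xi^i}K\Big),\qquad\bar G(a)=\int c(\la)\,\s\Big(\frac{b(\la)\,a^\top\la}K\Big)\pi(\d\la).$$
Put $\e=\sup_a|G(a)-\bar G(a)|$, so that $\e\le\EE_\pi(\bx)$. As $\s'$ decreases on $[0,\infty)$, every limiting neuron satisfies
\begin{equation}\label{eq:b}
c\asymp1,\qquad\s'(bs)\lesssim b\lesssim1,
\end{equation}
where $s=s(\la)$. If $Nt_*\ge1$, then so does every neuron of the network, with $s=s(\xi^i)$. By \eqref{eq:b}, $b$ is bounded away from $0$ when $s$ is bounded. Also $s\lesssim bs/\s'(bs)$, so that $bs\to\infty$ uniformly as $s\to\infty$.

Since $s\asymp1$ with $\pi$-probability $\gtrsim1$, we have $\bar G(\one)\gtrsim1$. If $Nt_*<1$, then $G=0$ and $\e\gtrsim1$, which proves Proposition~\ref{prop:low}. From now on, let $Nt_*\ge1$. We first show that accurate networks contain many neurons of roughly the right fan-in.

\begin{lemma}[Regular neurons]\label{lem:reg}
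There are constants $A\ge1$ and $\e_0>0$ with the following property. If $\e\le\e_0$ and $J\subseteq\{1,\dots,d\}$ has more than $d/2$ elements, then at least $N/A$ neurons are \emph{$J$-regular}, meaning that
$$|\xi^i\cap J|\ge2\vee(K/A)\qquad\text{and}\qquad|\xi^i|\le AK.$$
\end{lemma}
\begin{proof}
Split $J$ into $J_1,J_2$, each of size at least $d/6$, and put $\Gamma(f)=f(\one_{J_1})+f(\one_{J_2})-f(\one_J)$. The function $\s(y)+\s(y')-\s(y+y')$ is nonnegative for $y,y'\ge0$ and positive for $y,y'>0$. With $\pi$-probability $\gtrsim1$, we have $s(\la)\le C$ and $\one_{J_m}^\top\la\ge K/12$ for $m=1,2$. For $\pi_\er$, this follows from independence and the Paley--Zygmund and Markov inequalities. Thus, $\Gamma(\bar G)\gtrsim1$. On the other hand, neuron $i$ contributes $\lesssim1\wedge(|\xi^i\cap J|/K)$ to $N\Gamma(G)$, and nothing if $|\xi^i\cap J|\le1$.

Given $y\in(0,1)$, let $A$ be so large that $s>A$ implies $bs\ge1/y$. Each neuron with $|\xi^i|>AK$ then contributes at least $c_*\s(1)$ to $NG(y\one)$. As $\bar G(y\one)\lesssim y$, the proportion of these neurons is $\lesssim y+\e$. Consequently,
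$$1\lesssim\Gamma(G)+3\e\lesssim\e+y+A^{-1}+N^{-1}\#\{J\text{-regular neurons}\},$$
with constants independent of $y$ and $A$. Choose $y$ and $\e_0$ small, and then $A$ large.
\end{proof}

For $z\in[0,1]^d$, let $Z$ have independent Bernoulli$(z_j)$ coordinates under $\E_z$. The functions $z\mapsto\E_zG(Z)$ and $z\mapsto\E_z\bar G(Z)$ are multilinear. Hence, the matrices
$$V(z)=-\nabla^2\E_zG(Z),\qquad U(z)=-\nabla^2\E_z\bar G(Z)$$
have zero diagonal.

\begin{lemma}[Hessians]\label{lem:hess}
Let $z_j\in[1/4,3/4]$ for all $j\in J$. For distinct $j,l\in J$, let $n_{jl}$ be the number of $J$-regular neurons whose mask contains $j$ and $l$. Then,
$$0\le U_{jl}(z)\lesssim\frac{p^2}{K^2},\qquad V_{jl}(z)\gtrsim\frac{n_{jl}}{NK^2},\qquad\sum_{j,l\in J}V_{jl}(z)\lesssim1.$$
\end{lemma}
\begin{proof}
Consider a neuron with parameters $c,b,\xi$. Put $M=Z^\top\xi$ and
$$\psi(m)=\frac{b^2}{K^2}\int_0^1\!\!\int_0^1\Big|\s''\Big(\frac{b(m+v+v')}K\Big)\Big|\,\d v\,\d v'\lesssim K^{-2}.$$
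Its contribution to $NV_{jl}$ is a second difference. By concavity, it equals $c\,\E_z\psi(M-Z_j-Z_l)\ge0$ if $j,l\in\xi$, and it vanishes otherwise. The same computation bounds $U_{jl}$. Under $\pi_\er$, the factor $p^2$ is the probability that $j,l\in\xi$; under $\pi_\den$, it comes from the step size $bp/K$.

Let the neuron be $J$-regular and $n=|\xi\cap J|$. The sum of $Z$ over $(\xi\cap J)\setminus\{j,l\}$ is at most $n-2$ and has mean at least $(n-2)/4$. So it is at least $(n-2)/8$ with probability at least $1/8$. On this event, and for $v+v'\ge1$, the argument of $\s''$ lies in $[b/(8A),bA]$. Since $b\asymp1$, the contribution is $\gtrsim K^{-2}$.

Finally, $z_jz_l\,\E_z\psi(M-Z_j-Z_l)=\E_z[Z_jZ_l\psi(M-2)]$. Hence, any neuron contributes at most $16c\,\E_z[M(M-1)\psi(M-2)]$ to $N\sum_{j,l\in J}V_{jl}$. This is bounded, because $\psi(0)\lesssim1$ and {\bf(S)} gives $\psi(m)\lesssim m^{-2}$ for $m\ge1$.
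\end{proof}

If all masks had two elements, then the term $(p\sqrt{Nd})^{-1}$ in part (b) would correspond to the bound of order $\sqrt{Nd}$ for the discrepancy of a graph with $d$ vertices and $N$ edges~\cite{egps}. For general masks, the Hessian varies with $z$. We use an entropy barrier to find two points at which it is bounded from opposite sides. The idea of playing positive and negative discrepancy against each other appears in~\cite{bs}.

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Take $\gamma\le\e_0$. In (a)--(c), we may assume that $\e\le\e_0$.

(a) By Lemma~\ref{lem:reg}, at least $N/A$ neurons have $s(\xi^i)\ge1/A$, so that $|\bx|\gtrsim NK$. Now, take a problem with $w_0=x_*$ and $c_0$ uniform on $\{\pm1\}$. Then, $\bar g_0=0$, whereas Khintchine's inequality gives $\E|g^N_0(x_*)|\gtrsim N^{-1/2}$.

(b) Put $P(z)=\E_z[G(Z)-\bar G(Z)]$, so that $|P|\le\e$. If $\e=0$, replace it by an arbitrarily small positive number. Let $\eta=80\e/d$ and
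$$H(z)=-\sum_{j\le d}\big(z_j\log z_j+(1-z_j)\log(1-z_j)\big).$$
Let $z^\pm$ maximize $\pm P+\eta H$ on $[0,1]^d$. Both points are interior, as the inward derivative of $H$ is infinite on the boundary. Comparison with $\frac12\one$ and Pinsker's inequality give
$$2\sum_j(z^\pm_j-\tfrac12)^2\le d\log2-H(z^\pm)\le2\e/\eta=d/40.$$
Thus, each of $z^\pm$ has at most $d/5$ coordinates outside $[1/4,3/4]$. The set $J$ on which both lie in this interval has at least $3d/5$ elements.

Let $V^\pm,U^\pm$ be the restrictions of $V(z^\pm),U(z^\pm)$ to $J\times J$, and put $W^\pm=V^\pm-U^\pm$. Since $1/(z_j^\pm(1-z_j^\pm))\le6$ on $J$, the second-order conditions at the two maxima imply that
\begin{equation}\label{eq:psd}
6\eta I+W^+\quad\text{and}\quad6\eta I-W^-\quad\text{are positive semidefinite.}
\end{equation}

First, test the second matrix with the indicator of $\xi^i\cap J$, where neuron $i$ is $J$-regular and $n=|\xi^i\cap J|$. If $p^2N\le\gamma$ and $\gamma$ is small, then Lemma~\ref{lem:hess} gives $W^-_{jl}\gtrsim1/(NK^2)$ for distinct $j,l\in\xi^i\cap J$. Hence, $\eta n\gtrsim n(n-1)/(NK^2)$. As $n-1\gtrsim K$, we obtain
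$$\e\gtrsim\frac d{NK}=\frac1{pN}.$$

Second, the product of the matrices in \eqref{eq:psd} has nonnegative trace, and $W^\pm$ have trace zero. Therefore,
$$36\eta^2d\ge\sum_{j,l\in J}W^+_{jl}W^-_{jl}\ge\sum_{j,l\in J}V^+_{jl}V^-_{jl}-\frac{Cp^2}{K^2}\sum_{j,l\in J}(V^+_{jl}+V^-_{jl}).$$
By Lemma~\ref{lem:reg} and integrality, $\sum_{j\ne l}n_{jl}^2\ge\sum_{j\ne l}n_{jl}\gtrsim NK^2$. By Lemma~\ref{lem:hess}, the first term on the right is thus $\gtrsim1/(NK^2)$, and the subtracted term is $\lesssim p^2/K^2\le\gamma/(NK^2)$. For small $\gamma$, this yields $\eta^2d\gtrsim1/(NK^2)$, that is,
$$\e\gtrsim\frac{\sqrt d}{K\sqrt N}=\frac1{p\sqrt{Nd}}.$$

(c) Let $Z$ be uniform on $\{0,1\}^d$. By Jensen's inequality, each neuron contributes a nonnegative amount to $N(G(\frac12\one)-\E G(Z))$. For a $\{1,\dots,d\}$-regular neuron, $b\,Z^\top\xi/K$ has mean $m\asymp1$, variance $\gtrsim1/K$ and values in $[0,2m]$. On this interval, $\s(m)+\s'(m)(y-m)-\s(y)\gtrsim(y-m)^2$, because $\s$ is concave and $-\s''\gtrsim1$ on $[m/2,2m]$. Hence, $G(\frac12\one)-\E G(Z)\gtrsim1/K$ by Lemma~\ref{lem:reg}. For $\pi_\den$, the function $\bar G$ depends only on the mean of the coordinates, and Taylor's formula gives $|\bar G(\frac12\one)-\E\bar G(Z)|\lesssim1/d=p/K$. For small $\gamma$, it follows that $\e\gtrsim1/K$.

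(d) Let $\bx=\bX$ and $\pi=\pi_\er$. Let $m$ be a mode of a binomial variable $B$ with parameters $N-1$ and $p$. By Chebyshev's inequality, $\P(B=m)\gtrsim(1+pN)^{-1/2}$. We test with the vector $a$ given by $a_j=1\{D_j>m\}$. Given $\Xi^1$, the $a_j$ with $j\in\Xi^1$ are independent Bernoulli variables with mean $y_1=\P(B\ge m)$. Unconditionally, the $a_j$ are independent with mean $y_0=y_1-(1-p)\P(B=m)$.

Write $F_a(\la)=c(\la)\s(b(\la)a^\top\la/K)$ and $\Psi(y)=\E_{y\one}[\pi_\er(F_Z)]$. By concavity and \eqref{eq:b}, $\Psi'(y)\ge\pi_\er(c\,b\,s\,\s'(bs))\gtrsim1$. Therefore,
$$\E[\bX(F_a)-\bar G(a)]=\Psi(y_1)-\Psi(y_0)\gtrsim(1+pN)^{-1/2}.$$
The training problem does not depend on $\bX$, so the quantity $\delta$ in Proposition~\ref{prop:coup} has mean $\lesssim N^{-1/2}$. That proposition holds for frozen masks and every test input. Together with \eqref{eq:Lambda}, it gives $\E|G(a)-\bX(F_a)|\lesssim N^{-1/2}$. Thus, $(1+pN)^{-1/2}\lesssim\E[\EE_\er(\bX)]+N^{-1/2}$, and the last term is absorbed by (a).
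\end{proof}

\end{document}
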